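# Order-Optimal False-Selection Exponents for Offline Simulation Online Application with Bounded Kernels and Finite-Variance Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In offline-simulation-online-application, several designs are simulated at $m$ random covariate points, and one is selected once the actual covariate is revealed. We study the probability of false selection, averaged over the covariate sample, under the stochastic kriging (SK) model. The kernels are known, their variances are bounded above and away from zero, the trends lie in the kernels' Hilbert spaces, and the number of replications is fixed. We determine the best exponent of this probability under normal noise, up to constant factors, at every test point and for every sampling distribution. SK attains it under normal noise. A new rule, based on a finite game, attains it for all noise with variance below a known bound, which SK in general cannot do. For eigenvalues of order $\exp(-cl^\kappa)$ and eigenfunctions with bounded $2r$-th moments, the resulting integrated rate is $(\log^{(1/\kappa-1)_+}m/m)^r$, compared with the known $\log^{1/\kappa}m/m$. It is unimprovable over this class of possibly nonstationary kernels.

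## 1 INTRODUCTION

Many decisions must be made soon after their inputs become known, leaving no time to simulate the alternatives. Offline-simulation-online-application (OSOA), proposed by Shen et al. (2017), moves the simulation ahead of the decision. Each design is simulated at a sample of possible inputs, called covariates, and a fitted model later selects a design for the covariate that occurs. A basic question is how much offline simulation a reliable selection requires.

Gao et al. (2019) studied this question for stochastic kriging (SK) through the integrated probability of false selection (IPFS). They considered eigenvalues of order $\exp(-cl^\kappa)$ and eigenfunctions with bounded $2r$-th moments, $r>2$. Put $R_m=\log^{1/\kappa}m/m$. For a fixed number of replications, their Theorem 2 bounds the IPFS in probability by

- $R_m$, if the noise has bounded variance;
- $\exp(-cR_m^{-1/2})$, if the noise is normal and the mean squared error (MSE) divided by $R_m$ has an exponential tail;
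- $\exp(-cR_m^{-1})$, if the noise is normal and the MSE is uniformly $O(R_m)$.

Li et al. (2023) gave the proofs and treated finite-rank and polynomially decaying kernels as well. These results are upper bounds, and the exponential ones assume properties of the random MSE that are hard to check.

In this paper, we replace the three bounds by one two-sided result. For kernels with variances bounded above and away from zero, we define a deterministic rate function $I(\mathbf x)$ from the kernels and the sampling distribution. Under Assumptions 1–3 below, with the number of replications fixed, we prove the following.

1. Under normal noise, every rule selects falsely at $\mathbf x$ with probability at least $ce^{-CI(\mathbf x)}$, and SK does so with probability at most $Ce^{-cI(\mathbf x)}$. No condition on eigenvalue decay, eigenfunction moments or the MSE is needed.
2. A new rule, the veto rule, has the same upper bound when the noise only has bounded variance.
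3. For both rules, in their respective noise settings, $R_m$ improves to $(\log^{(1/\kappa-1)_+}m/m)^r$ under the spectral conditions above. The veto rule also attains the two exponential rates under their MSE conditions, with other constants and without normality.

A change of rule is necessary under bounded variance alone. For every $p>2$, there is such noise for which the mean IPFS of SK with a trend is at least $cm^{1-p}$.

Two lines of research are related to ours. The first is ranking and selection. Glynn and Juneja (2004) derived false-selection exponents without covariates, and Cakmak et al. (2022) and Du et al. (2022) derived rate functions for contextual problems. Heavy tails slow down selection by sample means (Blanchet et al. 2008), while truncation restores exponential decay under known moment bounds (Glynn and Juneja 2018).

The second is regression with heavy-tailed noise. Mollenhauer et al. (2025) and Teutsch et al. (2026) analyze ordinary kernel regression, and Ben-Hamou and Guyader (2023) obtain exponential pointwise bounds for median-of-means versions of local averages. The closest robust kernel result is Theorem 1 of Camilleri et al. (2021). It gives sub-Gaussian pointwise bounds under finite variance, using a known sampling distribution and a bounded response close to a function in the kernel's Hilbert space. Gaussian process responses have no deterministic bound and generally lie outside that space. Our rule borrows batching and trimming from robust mean estimation (Lugosi and Mendelson 2019). Our rate function is a Bayesian analogue of the Hellinger modulus of Donoho and Liu (1991), and the lower bound is a two-point argument in that tradition. The new ingredients are the matching tail bound for the kriging variance and the game that decides which batches to trim.

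## 2 PROBLEM STATEMENT

We use the following notation:

- $k\ge2$: number of designs;
- $\mathbb P_{\mathbf x}$: sampling distribution on $\mathscr X\subseteq\mathbb R^d$, with generic draw $\mathbf X$;
- $\mathbf X_m=\{\mathbf x_1,\dots,\mathbf x_m\}$: independent draws from $\mathbb P_{\mathbf x}$, with $m\ge2$;
- $n$: fixed number of replications for each design and covariate point;
- $Y_{il}(\mathbf x_j)=y_i(\mathbf x_j)+\varepsilon_{il}(\mathbf x_j)$: the $l$-th output of design $i$, with noise variance $\sigma_i^2(\mathbf x_j)$;
- $\overline Y_i(\mathbf x_j)$ and $\overline\varepsilon_i(\mathbf x_j)$: averages over the replications;
- $\nu_{ij}=\sigma_i^2(\mathbf x_j)/n$: variance of $\overline\varepsilon_i(\mathbf x_j)$.

The SK model (Ankenman et al. 2010) is
$$y_i(\mathbf x)=\mathbf f_i(\mathbf x)^\top\beta_i+M_i(\mathbf x).$$
Here $\mathbf f_i$ consists of $q\ge0$ known functions, $\beta_i$ is unknown, and $M_i$ is a centered Gaussian process with known kernel $\Sigma_i$. Let $\mathbb H_i$ be its reproducing kernel Hilbert space. When a design is fixed, we drop the index $i$, write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathbb H$, and put $K_{\mathbf x}=\Sigma(\cdot,\mathbf x)$ and $(u\otimes u)h=\langle u,h\rangle u$.

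Let $\mathbf F$ be the $m\times q$ matrix of regressors, $\Sigma_y=\Sigma(\mathbf X_m,\mathbf X_m)+\operatorname{diag}(\nu_j)$, and $\Gamma=\mathbf F^\top\Sigma_y^{-1}\mathbf F$. The SK predictor $\widehat y(\mathbf x)$ is the best linear unbiased predictor. Its MSE is
$$\mathrm{MSE}(\mathbf x)=v(\mathbf x)+\eta(\mathbf x)^\top\Gamma^{-1}\eta(\mathbf x),\qquad \eta(\mathbf x)=\mathbf f(\mathbf x)-\mathbf F^\top\Sigma_y^{-1}\Sigma(\mathbf X_m,\mathbf x),\tag{1}$$
where $v$ is the MSE for known $\beta$. By the Woodbury identity,
$$v(\mathbf x)=\max_{h\in\mathbb H,\ h\ne0}\frac{h(\mathbf x)^2}{\|h\|^2+\sum_jh(\mathbf x_j)^2/\nu_j}.\tag{2}$$
If $\Gamma$ is singular, the predictor is arbitrary and we set $\mathrm{MSE}=\infty$. The *SK rule* selects a design with the smallest SK prediction.

Fix an indifference-zone parameter $\Delta_0>0$. For a rule selecting $\widehat i(\mathbf x)$, let
$$\overline{\mathrm{PFS}}(\mathbf x)=\mathbb P\Big(y_{\widehat i(\mathbf x)}(\mathbf x)-\min_iy_i(\mathbf x)\ge\Delta_0\Big),\qquad \overline{\mathscr P}=\mathrm E\,\overline{\mathrm{PFS}}(\mathbf X).$$
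The probability is over $\mathbf X_m$, the processes and the noise. Thus $\overline{\mathscr P}$ is the mean over $\mathbf X_m$ of the IPFS of Gao et al. (2019). By Markov's inequality, our upper bounds also hold in their in-probability sense. Our lower bounds concern the mean.

The rate function is $I(\mathbf x)=\min_iI_i(\mathbf x)$, where
$$I_i(\mathbf x)=\min\Big\{m,\ \inf_{h\in\mathbb H_i,\ h(\mathbf x)=\Delta_0}J(h)\Big\},\qquad J(h)=\|h\|^2+m\,\mathrm E\min\{h(\mathbf X)^2,1\}.\tag{3}$$
The first term of $J$ is the prior cost of shifting the response by $h$. The second is the cost of hiding that shift from the data. It is truncated because the chance that the sample misses a region does not depend on how large $h$ is there.

Assumptions 1–3 hold throughout.

**Assumption 1** Given $\mathbf X_m$, the noise terms are independent of each other and of the processes, have mean zero, and satisfy $0<\underline\sigma^2\le\sigma_i^2(\cdot)\le1$.

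**Assumption 2** The processes are independent of each other and of $\mathbf X_m$, and $0<\tau^2\le\Sigma_i(\mathbf x,\mathbf x)\le1$. Each kernel has a pointwise Mercer expansion $\Sigma_i(\mathbf x,\mathbf x')=\sum_l\mu_l^i\phi_l^i(\mathbf x)\phi_l^i(\mathbf x')$, with $\mu_1^i\ge\mu_2^i\ge\cdots$ and with $\phi_l^i$ orthonormal in $L_2(\mathbb P_{\mathbf x})$.

**Assumption 3** The components of $\mathbf f_i$ belong to $\mathbb H_i$, and $\mathrm E[\mathbf f_i(\mathbf X)\mathbf f_i(\mathbf X)^\top]$ is positive definite.

The upper bounds of one only fix the unit of measurement, and choosing that unit requires a known bound on the noise variance. The stationary model of Gao et al. (2019) is covered. The remaining assumptions are used only where stated.

**Assumption 4** For some $r\ge1$ and $\rho<\infty$, $\mathrm E|\phi_l^i(\mathbf X)|^{2r}\le\rho^{2r}$ for all $i,l$. This always holds with $r=1$.

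**Assumption 5** The noise is normal.

In the next two assumptions, $R_m$ is any sequence with $1/m\le R_m\le m^{-a}$ for some $a>0$ and all large $m$. They are implied by the identically numbered assumptions of Gao et al. (2019).

**Assumption 6** There are $d_1,d_2>0$ such that, for all large $m$ and each $t>0$, with probability at least $3/4$ over $\mathbf X_m$,
$$\mathbb P_{\mathbf x}\big(\max_i\mathrm{MSE}_i(\mathbf X)\ge tR_m\big)\le d_1e^{-d_2t}.$$

**Assumption 7** There is $d_3$ such that, for all large $m$, $\max_i\sup_{\mathbf x}\mathrm{MSE}_i(\mathbf x)\le d_3R_m$ with probability at least $3/4$.

The positive constants $c,C$ may change between occurrences. They may depend on the model, including $n$ and $\Delta_0$, but not on $m$ or $\mathbf x$. The symbol $\asymp$ means that a ratio lies between two positive constants.

## 3 MAIN RESULTS

We begin with a lemma and a proposition for one design and one test point $\mathbf x$. The proofs are in the Appendix.

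For a bounded self-adjoint operator $A\succeq\mathrm{Id}$ on $\mathbb H$, define
$$\Pi(A)=\min_{h(\mathbf x)=\Delta_0}\langle h,Ah\rangle=\frac{\Delta_0^2}{\langle K_{\mathbf x},A^{-1}K_{\mathbf x}\rangle}.$$

**Lemma 1** Let $\mathbf z_1,\dots,\mathbf z_N$, $N\le m$, be independent draws from $\mathbb P_{\mathbf x}$. Let $A_0=\mathrm{Id}$, and let $A_j\succeq\mathrm{Id}$ be a function of $\mathbf z_1,\dots,\mathbf z_j$ with $\Pi(A_j)\ge\Pi(A_{j-1}+K_{\mathbf z_j}\otimes K_{\mathbf z_j})$. Then
$$\mathbb P\Big(\Pi(A_N)<\frac{NI_i(\mathbf x)}{8m}\Big)\le\exp\Big(-\frac{NI_i(\mathbf x)}{16m}\Big).$$

Taking $A_j=A_{j-1}+K_{\mathbf x_j}\otimes K_{\mathbf x_j}$ and using (2) gives
$$\mathbb P\big(v_i(\mathbf x)>8\Delta_0^2/I_i(\mathbf x)\big)\le e^{-I_i(\mathbf x)/16}.\tag{4}$$
This bound takes the place of assumptions on the MSE. The freedom in choosing $A_j$ lets us compress each batch of outputs into one number, as we do next.

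**Batches and paths.** Let $B\le m$ be a positive multiple of four. Form consecutive batches $D_1,\dots,D_B$ of $\lfloor m/B\rfloor$ indices each. A path $s\in\{0,1\}^B$ records which batches are accepted ($s_b=1$). Starting from $A_0=\mathrm{Id}$, put
$$A_b^+=A_{b-1}+\sum_{j\in D_b}K_{\mathbf x_j}\otimes K_{\mathbf x_j},\qquad h_b=(A_b^+)^{-1}K_{\mathbf x}.$$
Let $(a_j)_{j\in D_b}$ be the vector $(h_b(\mathbf x_j))_{j\in D_b}$ scaled to unit length, or zero if that vector vanishes. Set
$$u_b=\sum_{j\in D_b}a_jK_{\mathbf x_j},\qquad Z_b=\sum_{j\in D_b}a_j\overline Y(\mathbf x_j),\qquad A_b=A_{b-1}+s_b\,u_b\otimes u_b.$$
The weights $a_j$ of batch $b$ depend only on the covariates and on $s_1,\dots,s_{b-1}$. At the end of the path, let
$$g_s=A_B^{-1}K_{\mathbf x},\qquad v_s=g_s(\mathbf x),\qquad \widehat y_s=\sum_bs_b\langle u_b,g_s\rangle Z_b.$$
So $\widehat y_s$ is the zero-trend kriging prediction from the accepted $Z_b$, computed as if each had unit noise variance.

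**The veto game.** Two players go through the batches in order. At each batch the minimizer may veto it, and if not, the maximizer may. Each has $B/4$ vetoes, and a batch is accepted unless vetoed. The payoff is $\widehat y_s$. Let $W_B$ be the value of this finite perfect-information game, computed from the data by backward induction.

Call $B$ *admissible* if $Bv_s\le(\Delta_0/260)^2$ for every path with at least $B/2$ accepted batches. Admissibility does not involve the outputs. The *veto predictor* is $W_B$ for the largest admissible $B$, and zero if there is none. The *veto rule* selects a design with the smallest veto prediction. It does not use $\mathbb P_{\mathbf x}$, the trend or the noise distribution.

**Proposition 1** If $B$ is admissible and $B\ge\|\mathbf f^\top\beta\|^2$, then
$$\mathbb P\big(|W_B-y(\mathbf x)|\ge\Delta_0/2\ \big|\ \mathbf X_m\big)\le2e^{-B}.$$

Either player could veto exactly the batches with large noise. We cannot identify that strategy from the data, but its existence bounds the value of the game from both sides.

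**Theorem 1** Under Assumptions 1–3, the following hold for all $m$ and all $\mathbf x\in\mathscr X$.

(i) The veto rule satisfies $\overline{\mathrm{PFS}}(\mathbf x)\le Ce^{-cI(\mathbf x)}$. Here $c$ is absolute, and $C$ depends only on $k$ and $\max_i\|\mathbf f_i^\top\beta_i\|$.

(ii) Under Assumption 5, the SK rule satisfies $\overline{\mathrm{PFS}}(\mathbf x)\le Ce^{-cI(\mathbf x)}$.

(iii) Under Assumption 5, every rule satisfies $\overline{\mathrm{PFS}}(\mathbf x)\ge ce^{-CI(\mathbf x)}$. This includes randomized rules that know the trends and noise variances.

Because the bounds are pointwise, they can be integrated against any distribution of test points. Parts (i) and (ii) do not use independence across designs.

The gap between the constants can be stated in terms of simulation effort. By (3), replacing $(m,\Delta_0)$ by $(\ell m,\sqrt\ell\Delta_0)$ multiplies $I$ by at least $\ell$, for any integer $\ell\ge1$. Take $\ell$ to be a large constant. The veto rule with these parameters, under any noise in Assumption 1, then has mean IPFS at most a constant times that of the best rule with $(m,\Delta_0)$ under normal noise.

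To obtain explicit rates, let $V(\mathbf x)=\max_iV_i(\mathbf x)$, where
$$V_i(\mathbf x)=\max_{h\in\mathbb H_i,\ h\neq0}\frac{h(\mathbf x)^2}{\|h\|^2+m\,\mathrm Eh(\mathbf X)^2}=\sum_l\frac{\mu_l^i\phi_l^i(\mathbf x)^2}{1+m\mu_l^i}.$$
Up to scaling, $1/V_i$ is the regularized Christoffel function (Pauwels et al. 2018).

**Theorem 2** Consider the veto rule under Assumptions 1–3, or the SK rule under Assumptions 1–3 and 5.

(i) Let Assumption 4 hold. If $\mu_l^i\asymp\exp(-c_il^{\kappa_i})$ with $c_i,\kappa_i>0$, and $\kappa=\min_i\kappa_i$, then
$$\overline{\mathscr P}\le C\Big(\frac{\log^{(1/\kappa-1)_+}m}{m}\Big)^r.$$
If $\mu_l^i\asymp l^{-\alpha_i}$ and $\alpha=\min_i\alpha_i>1$, then $\overline{\mathscr P}\le Cm^{-r(1-1/\alpha)}$.

(ii) If $\delta\ge1/m$ and $\mathbb P_{\mathbf x}(V>\delta)\le1/m$, then $\overline{\mathscr P}\le\mathbb P_{\mathbf x}(V>\delta)+Ce^{-c/\delta}$, with constants independent of $\delta$.

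(iii) For large $m$, Assumption 6 implies $\overline{\mathscr P}\le C\exp(-cR_m^{-1/2})$, and Assumption 7 implies $\overline{\mathscr P}\le C\exp(-cR_m^{-1})$.

For $\kappa=1$, part (i) replaces $\log m/m$ by $m^{-r}$, where Gao et al. (2019) assume $r>2$. With no eigenfunction condition, it still gives $1/m$. For $\alpha=1+2\nu/d$, it raises the rate $m^{-2\nu/(2\nu+d)}$ of Li et al. (2023) to the power $r$.

Computing $W_B$ takes $2^B$ times a polynomial in $m$ operations. If $B$ is capped at a multiple of four $B_{\max}$, the proof of Theorem 1(i) gives the bound $C\exp(-\min\{cI(\mathbf x),B_{\max}\})$. The cap $B_{\max}=4\lceil r\log m\rceil$ therefore retains Theorem 2(i), in polynomial time for fixed $r$.

## 4 EXAMPLES

In the first two examples, $\mathscr X=[0,1]^d$, the sampling density is bounded above and away from zero, and all designs have the stated kernel.

**1. Matérn kernels.** With smoothness $\nu$, the space $\mathbb H$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm (see Kanagawa et al. 2018). Sobolev interpolation gives
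$$\sup h^2\le C\|h\|^{2\theta}(\mathrm Eh^2)^{1-\theta},\qquad\theta=d/(2\nu+d).$$
Hence $V\le Cm^{-2\nu/(2\nu+d)}$, and Theorem 2(ii) gives
$$\overline{\mathscr P}\le C\exp\big(-cm^{2\nu/(2\nu+d)}\big).$$
A smooth bump of height $\Delta_0$ and width $w=m^{-1/(2\nu+d)}$ has $J\le C(w^{-2\nu}+mw^d)$. By Theorem 1(iii), no rule has an exponent of higher order under normal noise.

**2. Squared exponential kernels.** The unit ball of $\mathbb H$ consists of entire functions that are uniformly bounded on compact subsets of $\mathbb C^d$. So each $h$ is uniformly within $Ce^{-L}\|h\|$ of a polynomial $P$ of degree at most $L$ in each variable. The Legendre expansion gives $\sup P^2\le C(L+1)^{2d}\,\mathrm EP^2$. Taking $L=\lceil\log m\rceil$ yields $V\le C\log^{2d}m/m$. Theorem 2(ii) now gives $\overline{\mathscr P}\le C\exp(-cm/\log^{2d}m)$, without Assumptions 4, 6 or 7.

**3. Sharpness of Theorem 2(i).** Take $r\ge1$ and an eigenvalue sequence of either type with $\sum_l\mu_l\le1/2$. We construct a nonstationary kernel for which, under normal noise, every rule has mean IPFS at least a constant times the stated rate for infinitely many $m$.

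For $b\ge1$, let
$$L_b=\{l:2^{-b-1}<\mu_l\le2^{-b}\},\qquad\theta_b=\sum_{l\in L_b}\mu_l,\qquad p_b=\theta_b^r/2.$$
Put $p_0=1-\sum_{b\ge1}p_b\ge3/4$. Let $\mathbb P_{\mathbf x}$ have density $p_b$ on $[b,b+1)$, omitting intervals of zero mass. For $l\in L_b$, let $\phi_l$ be the $l$-th Rademacher function of the fractional part, multiplied by

- $\theta_b^{-1/2}$ on $[b,b+1)$;
- $\{(1-p_b/\theta_b)/p_0\}^{1/2}$ on $[0,1)$;
- zero elsewhere.

These functions are orthonormal, and $\mathrm E|\phi_l|^{2r}\le1/2+(4/3)^r$. The kernel $\sum_l\mu_l\phi_l(\mathbf x)\phi_l(\mathbf x')$ has a constant variance in $(0,1)$ on $[0,1)$ and variance one elsewhere. Use it for all designs, with $q=0$.

For $m=2^b$ and $\mathbf x\in[b,b+1)$, the function $h=\Delta_0K_{\mathbf x}$ has $\|h\|^2=\Delta_0^2$ and
$$\mathrm Eh^2=\Delta_0^2\sum_{l\in L_b}\mu_l^2/\theta_b\le\Delta_0^2/m.$$
So $I(\mathbf x)\le2\Delta_0^2$, and Theorem 1(iii) gives $\overline{\mathscr P}\ge cp_b\ge c(|L_b|/m)^r$. The count $|L_1|+\dots+|L_b|$ is of order $b^{1/\kappa}$ or $2^{b/\alpha}$. Hence, infinitely often, $|L_b|\ge cb^{(1/\kappa-1)_+}$ or $|L_b|\ge c2^{b/\alpha}$, respectively. This proves the claim.

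**4. SK with Pareto noise.** Let $q\ge1$ and $p>2$. Give design 1 symmetric unit-variance noise with $\mathbb P(|\varepsilon|>z)=\min\{1,(z_0/z)^p\}$. Appendix A.5 shows that the SK rule has
$$\overline{\mathscr P}\ge cm^{1-p}\quad\text{for all large }m.\tag{5}$$
This holds for every kernel and trend satisfying Assumptions 2 and 3. In Examples 1 and 2, SK then converges at most polynomially, while the veto rule keeps the stated exponential bounds.

## 5 CONCLUSIONS

Under Assumptions 1–3 and with fixed $n$, the function (3) gives the best false-selection exponent under normal noise, up to constant factors. Bounded variance suffices to attain it if SK is replaced by the veto rule.

We have not determined the exact constant in the exponent, and we do not improve the explicit constants in the exponential bounds of Gao et al. (2019). The veto rule's constants are far too conservative for direct use. We also leave open a polynomial-time rule with the full exponent, and a two-sided result that is uniform in $n$.

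## APPENDIX: PROOFS

### A.1 Proof of Lemma 1

Write $I=I_i(\mathbf x)$, and let $h_{j-1}$ attain $\Pi(A_{j-1})$. Every feasible $h$ equals $h_{j-1}+g$ with $g(\mathbf x)=0$. Optimality and $|g(\mathbf z_j)|\le\|g\|$ give
$$\langle h,A_{j-1}h\rangle=\Pi(A_{j-1})+\langle g,A_{j-1}g\rangle\ge\Pi(A_{j-1})+g(\mathbf z_j)^2.$$
Adding $h(\mathbf z_j)^2$ and minimizing over the value $g(\mathbf z_j)$ yields
$$\Pi(A_j)\ge\Pi(A_{j-1})+h_{j-1}(\mathbf z_j)^2/2.\tag{6}$$

Let $\xi_j=\min\{h_{j-1}(\mathbf z_j)^2,1\}$ if $\Pi(A_{j-1})<I/2$, and let $\xi_j=1$ otherwise. In the first case $\|h_{j-1}\|^2<I/2$ while $J(h_{j-1})\ge I$. Since also $I\le m$, the conditional mean of $\xi_j$ given the past is at least $I/(2m)$ in both cases.

Put $\lambda=NI/(2m)$. From $e^{-\xi}\le1-(1-e^{-1})\xi$ on $[0,1]$, we get $\mathrm Ee^{-\sum\xi_j}\le e^{-(1-e^{-1})\lambda}$. Therefore $\mathbb P(\sum\xi_j<\lambda/2)\le e^{-\lambda/8}$. If $\Pi(A_N)<\lambda/4$, the first case applies at every step, and (6) gives $\sum\xi_j<\lambda/2$. ∎

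### A.2 Proof of Proposition 1

Condition on $\mathbf X_m$. For a path $s$, put $w_b=s_b\langle u_b,g_s\rangle$ and $e_b=\sum_{j\in D_b}a_j\overline\varepsilon(\mathbf x_j)$. The equation $A_Bg_s=K_{\mathbf x}$ gives
$$K_{\mathbf x}=g_s+\sum_bw_bu_b,\qquad v_s=\|g_s\|^2+\sum_bw_b^2.$$
Consequently,
$$y(\mathbf x)-\widehat y_s=\langle\mathbf f^\top\beta,g_s\rangle+G_s-\sum_bw_be_b,\tag{7}$$
where $G_s=M(\mathbf x)-\sum_bw_b\sum_{j\in D_b}a_jM(\mathbf x_j)$ has law $N(0,\|g_s\|^2)$.

Consider the event that, for every $s\in\{0,1\}^B$,

(a) at most $B/4$ batches have $|e_b|>128$, and

(b) $|G_s|\le2\sqrt B\|g_s\|$.

For fixed $s$, the $e_b$ are independent and centered, with variances at most one. Apply Chebyshev's inequality and a union bound over paths and sets of $B/4$ batches. Then (a) fails with probability at most $4^B128^{-B/2}\le e^{-B}$. The normal tail bound shows that (b) fails with probability at most $2^Be^{-2B}\le e^{-B}$.

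Fix a realization satisfying (a) and (b). The number $e_b$ depends on the path only through $s_1,\dots,s_{b-1}$. So "veto whenever $|e_b|>128$" is a strategy for either player in the realized game. By (a), it never exceeds that player's budget.

Against any opposing strategy, the resulting path has at least $B/2$ accepted batches, all with $|e_b|\le128$. By (7), Cauchy–Schwarz and admissibility,
$$|y(\mathbf x)-\widehat y_s|\le3\sqrt B\|g_s\|+128\sqrt B\Big(\sum_bw_b^2\Big)^{1/2}\le129\sqrt{Bv_s}\le\frac{129}{260}\Delta_0.$$
The minimizer's use of this strategy gives $W_B<y(\mathbf x)+\Delta_0/2$. The maximizer's use gives $W_B>y(\mathbf x)-\Delta_0/2$. ∎

### A.3 Proof of Theorem 1

If all $k$ predictions have errors below $\Delta_0/2$, the selection is not false. For (i) and (ii), it therefore suffices to treat one design. Write $I=I_i(\mathbf x)$.

*Part (i).* The choice of weights gives
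$$(u_b\otimes u_b)h_b=\sum_{j\in D_b}h_b(\mathbf x_j)K_{\mathbf x_j}.$$
For an accepted batch, it follows that $A_bh_b=A_b^+h_b=K_{\mathbf x}$. Hence $\Pi(A_b)=\Pi(A_b^+)$.

Let $c_0=1/(32\cdot260^2)$, and let $B\le c_0I$ be a positive multiple of four. Fix a path with at least $B/2$ accepted batches. These contain $N\ge m/4$ points. Add the points one at a time, replacing $A_b^+$ by $A_b$ at the end of each accepted batch. Vetoed batches do not affect this sequence, so Lemma 1 applies. Except with probability $e^{-I/64}$,
$$\Delta_0^2/v_s=\Pi(A_B)\ge I/32\ge260^2B.$$
Thus $B$ is admissible except with probability $2^Be^{-I/64}\le e^{-B}$.

When $B$ is admissible, the predictor uses at least $B$ batches, and that number depends only on the covariates. If also $B\ge\|\mathbf f^\top\beta\|^2$, Proposition 1 bounds the total probability of an error of at least $\Delta_0/2$ by $3e^{-B}$. Taking $B=4\lfloor c_0I/4\rfloor$ gives the bound
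$$3\exp\big(8+\|\mathbf f^\top\beta\|^2-c_0I\big).$$
This also holds when $B<\max\{4,\|\mathbf f^\top\beta\|^2\}$, because it then exceeds one. For the capped rule, replace $B$ by $\min\{B,B_{\max}\}$.

*Part (ii).* Suppose first that $q\ge1$, and let $(w_j)=\Sigma_y^{-1}\Sigma(\mathbf X_m,\mathbf x)$. Each component of $\eta(\mathbf x)$ is the inner product of a regressor with $K_{\mathbf x}-\sum_jw_jK_{\mathbf x_j}$. The squared norm of this element is at most $v(\mathbf x)$, so $|\eta(\mathbf x)|^2\le Cv(\mathbf x)$.

For any set $D$ of $q$ indices, the Schur complement gives
$$\Gamma\succeq\mathbf F_D^\top(\Sigma_{y,DD})^{-1}\mathbf F_D\succeq\mathbf F_D^\top\mathbf F_D/(q+1).$$
By Assumption 3, $\mathbf f(\mathbf X)$ is not concentrated on a proper subspace. So $\mathbf F_D$ is nonsingular with positive probability, and $\mathbf F_D^\top\mathbf F_D\succeq c\,\mathrm{Id}$ with positive probability for some $c$. Using $\lfloor m/q\rfloor$ disjoint sets and (1), we obtain
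$$\mathbb P\big(\mathrm{MSE}(\mathbf x)\le Cv(\mathbf x)\text{ for all }\mathbf x\big)\ge1-Ce^{-cm}.\tag{8}$$
For $q=0$, (8) is immediate.

By (4), (8) and $I\le m$, we have $\mathrm{MSE}(\mathbf x)\le C/I$ except with probability $Ce^{-cI}$. Given $\mathbf X_m$, the prediction error is $N(0,\mathrm{MSE}(\mathbf x))$. The normal tail bound finishes the proof.

*Part (iii).* Choose $i$ with $I_i(\mathbf x)=I(\mathbf x)$. Let $G=y_i(\mathbf x)-\min_{i'\ne i}y_{i'}(\mathbf x)$, and define
$$E=\{\Delta_0\le G\le2\Delta_0\},\qquad E'=\{-2\Delta_0\le G\le-\Delta_0\}.$$
The responses at $\mathbf x$ are independent normal variables with uniformly bounded means and variances in $[\tau^2,1]$. Hence $\mathbb P(E)\ge p_*>0$, uniformly in $\mathbf x$ and $i$. Selecting $i$ is false on $E$, and selecting any other design is false on $E'$.

Condition on $\mathbf X_m$. Take $h\in\mathbb H_i$ with $h(\mathbf x)=\Delta_0$, and put $Q=\|h\|^2+\sum_jh(\mathbf x_j)^2/\nu_j$. Subtract $3h$ from $M_i$ and add $3h(\mathbf x_j)$ to each $\varepsilon_{il}(\mathbf x_j)$. This leaves the data unchanged and maps $E$ onto $E'$.

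Let $\pi$ be the probability, given the data, that the rule selects $i$. The Cameron–Martin formula for Gaussian shifts gives
$$\mathrm E[(1-\pi)1_{E'}]=\mathrm E[(1-\pi)1_E\Lambda],\qquad\log\Lambda\sim N(-9Q/2,\,9Q).$$
The conditional probability of false selection is thus at least $\mathrm E[1_E\min\{1,\Lambda\}]$. By Chebyshev's inequality, except with probability $p_*/2$,
$$\log\Lambda\ge-9Q/2-\sqrt{18Q/p_*}\ge-9Q-1/p_*.$$
Averaging over $\mathbf X_m$ gives $\overline{\mathrm{PFS}}(\mathbf x)\ge c\,\mathrm Ee^{-9Q}$.

Put $\bar n=n/\underline\sigma^2\ge1$. If $I<m/(18\bar n)$, choose $h$ with $J(h)\le\min\{I+1,m/(18\bar n)\}$. Since $1-z\ge e^{-2z}$ on $[0,1/2]$,
$$\mathrm Ee^{-9Q}\ge e^{-9\|h\|^2}\big(1-9\bar n\,\mathrm E\min\{h^2,1\}\big)^m\ge e^{-18\bar nJ(h)}.$$
Otherwise, choose $h=\Delta_0K_{\mathbf x}/\Sigma(\mathbf x,\mathbf x)$. Then $Q\le(1+\bar nm)\Delta_0^2/\tau^2\le CI$. Both cases give the claim. ∎

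### A.4 Proof of Theorem 2

*Part (i).* Fix a design and $1\le t\le m$. If $I_i(\mathbf x)<t$, there is $h=\sum_l\theta_l\phi_l$ with $h(\mathbf x)=\Delta_0$ and $J(h)<t$. Then $h^2\le t$ everywhere. So $h^2\le t\min\{h^2,1\}$, and $\sum_l\theta_l^2=\mathrm Eh^2\le t^2/m$.

Put $\lambda=4t^2/(m\Delta_0^2)$. By Cauchy–Schwarz,
$$\Big(\sum_{\mu_l\ge\lambda}\theta_l\phi_l(\mathbf x)\Big)^2\le\Sigma(\mathbf x,\mathbf x)\sum_{\mu_l\ge\lambda}\frac{\theta_l^2}{\mu_l}\le\frac{\Delta_0^2}{4}.$$
The remaining terms contribute at least $\Delta_0/2$ to $h(\mathbf x)$. Since $\|h\|^2<t$, this forces
$$\sum_{\mu_l<\lambda}\mu_l\phi_l(\mathbf x)^2\ge\Delta_0^2/(4t).$$
By Minkowski's inequality, the left side has $L_r$ norm at most $\rho^2\Theta(\lambda)$, where $\Theta(\lambda)=\sum_{\mu_l<\lambda}\mu_l$. Markov's inequality gives
$$\mathbb P_{\mathbf x}(I_i<t)\le\big(4t\rho^2\Theta(\lambda)/\Delta_0^2\big)^r.\tag{9}$$

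For exponential decay, comparison with an integral gives $\sum_{l\ge L}\mu_l\le C\mu_L(1+L^{1-\kappa_i})$. Taking $L$ to be the first index with $\mu_L<\lambda$ yields
$$\Theta(\lambda)\le C\lambda\log^{(1/\kappa_i-1)_+}(e+1/\lambda).$$
For polynomial decay, $\Theta(\lambda)\le\sum_l\min\{\mu_l,\lambda\}\le C\lambda^{1-1/\alpha_i}$. In both cases, (9) is at most $Ct^{3r}$ times the claimed rate. The result follows from Theorem 1 and
$$\mathrm Ee^{-cI(\mathbf X)}\le e^{-cm}+\sum_{i=1}^k\sum_{t=1}^me^{-c(t-1)}\mathbb P_{\mathbf x}(I_i<t).$$

*Part (ii).* Suppose $V(\mathbf x)\le\delta$, and take $h\in\mathbb H_i$ with $h(\mathbf x)=\Delta_0$. Put $S=\|h\|^2+m\mathrm Eh^2$ and $\omega=\sup_{\{V\le\delta\}}h^2$. Then $\Delta_0^2\le\omega\le\delta S$.

On $\{V\le\delta\}$, we have $h^2\le\max\{\omega,1\}\min\{h^2,1\}$. The complement has mass at most $1/m$, and $h^2\le\|h\|^2$ there. Hence $S\le2\max\{\omega,1\}J(h)$, which gives
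$$J(h)\ge\min\{\Delta_0^2,1\}/(2\delta).$$
Since $m\ge1/\delta$, the same lower bound holds for $I(\mathbf x)$. Apply Theorem 1 on $\{V\le\delta\}$, and bound the probability of false selection by one elsewhere.

*Part (iii).* Fix $\mathbf x$, and choose a design and a function $h$ attaining $V(\mathbf x)$. With probability at least $1/2$, $\sum_jh(\mathbf x_j)^2\le2m\mathrm Eh^2$. On this event, (1) and (2) give
$$\max_i\mathrm{MSE}_i(\mathbf x)\ge V(\mathbf x)/(2\bar n).$$
Its intersection with any event of probability at least $3/4$ has probability at least $1/4$.

Under Assumption 7, it follows that $V\le2\bar nd_3R_m$ everywhere. Apply (ii) with $\delta=\max\{2\bar nd_3,1\}R_m$.

Under Assumption 6, Fubini's theorem gives $\mathbb P_{\mathbf x}(V\ge2\bar ntR_m)\le4d_1e^{-d_2t}$. With $\delta=R_m^{1/2}$, we get $\mathbb P_{\mathbf x}(V>\delta)\le C\exp(-cR_m^{-1/2})$. This is below $1/m$ for large $m$, so (ii) applies. ∎

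### A.5 Proof of (5)

By (8), with probability tending to one, all the MSEs are bounded by $C$ everywhere. Condition on such a sample. Let $f$ be a regressor of design 1, and take $\mathbf x$ in a fixed set of positive probability on which $|f(\mathbf x)|\ge c$.

Write $\widehat y_1(\mathbf x)=\sum_jw_j\overline Y_1(\mathbf x_j)$. Unbiasedness gives $\sum_jw_jf(\mathbf x_j)=f(\mathbf x)$. Since $f$ is bounded, $\sum_j|w_j|\ge c$. Hölder's inequality then gives $\sum_j|w_j|^p\ge cm^{1-p}$.

Let
$$T=\sum_jw_j\overline\varepsilon_1(\mathbf x_j),\qquad U=\widehat y_1(\mathbf x)-T-\min_{i\ne1}\widehat y_i(\mathbf x).$$
The MSE bounds imply $\mathrm EU^2\le C$. Take the event $E$ of A.3 with $i=1$. For a large constant $z$, the event $E\cap\{U<z\}$ has probability at least $p_*/2$, and it is independent of $T$. If it occurs and $T<-z$, SK falsely selects design 1.

Lévy's inequality states that $\mathbb P(\max_j|\xi_j|>z)\le2\mathbb P(|\sum_j\xi_j|>z)$ for independent symmetric variables. Therefore
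$$\mathbb P(T<-z)\ge\frac14\mathbb P\Big(\max_{j,l}|w_j\varepsilon_{1l}(\mathbf x_j)|>nz\Big)\ge c\min\Big\{1,\sum_j|w_j|^p\Big\}\ge cm^{1-p}.$$
Averaging over the sample and the test point proves (5). ∎

## REFERENCES

Ankenman, B. E., B. L. Nelson, and J. Staum. 2010. "Stochastic Kriging for Simulation Metamodeling". *Operations Research* 58(2):371–382.

Ben-Hamou, A., and A. Guyader. 2023. "On Deviation Probabilities in Non-Parametric Regression with Heavy-Tailed Noise". arXiv:2301.10498.

Blanchet, J., J. Liu, and B. Zwart. 2008. "Large Deviations Perspective on Ordinal Optimization of Heavy-Tailed Systems". In *Proceedings of the 2008 Winter Simulation Conference*, 489–494.

Cakmak, S., S. Gao, and E. Zhou. 2022. "Contextual Ranking and Selection with Gaussian Processes". arXiv:2201.07782.

Camilleri, R., J. Katz-Samuels, and K. Jamieson. 2021. "High-Dimensional Experimental Design and Kernel Bandits". arXiv:2105.05806.

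Donoho, D. L., and R. C. Liu. 1991. "Geometrizing Rates of Convergence, II". *The Annals of Statistics* 19(2):633–667.

Du, J., S. Gao, and C.-H. Chen. 2022. "A Contextual Ranking and Selection Method for Personalized Medicine". arXiv:2206.12640.

Gao, S., C. Li, and J. Du. 2019. "Rate Analysis for Offline Simulation Online Application". In *Proceedings of the 2019 Winter Simulation Conference*.

Glynn, P., and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *Proceedings of the 2004 Winter Simulation Conference*, 577–585.

Glynn, P., and S. Juneja. 2018. "Selecting the Best System and Multi-Armed Bandits". arXiv:1507.04564.

Kanagawa, M., P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur. 2018. "Gaussian Processes and Kernel Methods: A Review on Connections and Equivalences". arXiv:1807.02582.

Li, C., S. Gao, and J. Du. 2023. "Convergence Analysis of Stochastic Kriging-Assisted Simulation with Random Covariates". *INFORMS Journal on Computing* 35(2). arXiv:2211.13685.

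Lugosi, G., and S. Mendelson. 2019. "Mean Estimation and Regression under Heavy-Tailed Distributions: A Survey". *Foundations of Computational Mathematics* 19:1145–1190.

Mollenhauer, M., N. Mücke, D. Meunier, and A. Gretton. 2025. "Regularized Least Squares Learning with Heavy-Tailed Noise Is Minimax Optimal". arXiv:2505.14214.

Pauwels, E., F. Bach, and J.-P. Vert. 2018. "Relating Leverage Scores and Density Using Regularized Christoffel Functions". In *Advances in Neural Information Processing Systems* 31.

Shen, H., L. J. Hong, and X. Zhang. 2017. "Ranking and Selection with Covariates". In *Proceedings of the 2017 Winter Simulation Conference*, 2137–2148.

Teutsch, J., O. Molodchyk, M. Leibold, T. Faulwasser, and A. Lederer. 2026. "On Uniform Error Bounds for Kernel Regression under Non-Gaussian Noise". arXiv:2605.09757.
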